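\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Tight Hierarchy of Symmetric Similarity Filters for Byzantine-robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many defenses against Byzantine clients score the received gradients by cheap statistics, such as norms, signs, coordinate-wise quantiles and pairwise similarities. Xu et al., who introduced SignGuard, showed that distance and cosine are easy to fool and asked for a more reliable similarity metric. We determine the best that any metric can achieve within rules that treat all clients alike and all coordinates alike. Such a rule has order $0$ if it uses only per-gradient and per-coordinate statistics, order $1$ if it also uses pairwise similarities, and order $k$ if it nests similarities $k$ times. Its functions and its number of scoring rounds are unrestricted. For $n$ clients, $d$ parameters, a fixed Byzantine fraction in $(0,1/2)$ and fixed $k$, we prove that the optimal worst-case squared error at order $k$ is $\Theta(\min\{n,d\}^{2^{-k}})$ times the largest eigenvalue of the honest covariance. A good pairwise metric therefore reduces the dimension factor in the error from $d^{1/2}$ to $d^{1/4}$, and no symmetric one reduces it further. The squared centered inner product attains this limit. Removing the factor takes order $(1+o(1))\log_2\log\min\{n,d\}$. The lower bound comes from an explicit attack built from BCH codes. On quadratic losses it lasts throughout training, and it also holds for IID data when the number of clients exceeds $d$ by a logarithmic factor.
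\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on gradients that it cannot verify. Some clients may be Byzantine and send arbitrary vectors \cite{krum}. Without trusted data, the server has to decide what to accept by comparing the received gradients with one another.

Two families of defenses do this. The first relies on simple statistics: medians, norms, signs, distances and cosines \cite{krum,yin,rfa,cclip,nnm,signguard}. Its guarantees scale with the total variance of the honest gradients, which can be $d$ times the variance in any one direction. Attacks such as \emph{Little is Enough} (LIE) exploit this gap \cite{hidden,lie,dnc}. The second family uses the spectrum of the empirical covariance and has dimension-free error \cite{dkk,lrv,zhu,caf}. When a member of the first family is broken, a natural response is to look for a better statistic.

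SignGuard, due to Xu, Huang, Song and Lan \cite{signguard}, is a clear example. Its authors showed that a LIE gradient can look more benign than an honest one in both distance and cosine, and they exposed it with sign statistics. They then added a similarity feature, found that the available metrics were unreliable, and left the design of a better one open. Behind that problem is a broader question: \emph{how far can better statistics and better similarity metrics take us, when the attacker knows the defense?}

We answer this question for symmetric rules by grading them according to how deeply they nest similarities. Let $r=\min\{n,d\}$, and let $\lambda_H$ be the largest eigenvalue of the covariance of the honest gradients. For a fixed Byzantine fraction in $(0,1/2)$, the optimal squared error at the successive orders is, up to constants depending on the order and the fraction,
\[
r\lambda_H,\quad r^{1/2}\lambda_H,\quad r^{1/4}\lambda_H,\quad r^{1/8}\lambda_H,\quad\ldots
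\]
Our contributions are the following.
\begin{itemize}[leftmargin=3ex]
\item We define rules of order $k$ and give one attack that defeats all of them at once, with squared error $\Omega(r^{2^{-k}}\lambda_H)$ (Theorem~\ref{thm:lower}). This is the main result. It applies to SignGuard with any symmetric similarity metric. At order one it also survives clustering by connected components (Proposition~\ref{prop:cc}).
\item We match the bound at every fixed order, for every fixed Byzantine fraction below $1/2$, by adapting the standard soft filter (Theorem~\ref{thm:upper}). At order one, the resulting metric is the squared centered inner product.
\item We locate the order at which the dimension factor disappears: it is $(1+o(1))\log_2\log r$ (Corollary~\ref{cor:hier}).
\item We turn both bounds into error floors for training. The lower bound allows the server to remember scores and past aggregates, and it extends to IID data with sufficiently many clients (Theorems~\ref{thm:conv} and~\ref{thm:floor}).
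\end{itemize}
The paper is theoretical and reports no experiments.

\section{Background and Related Work}

\subsection{Attacks and Impossibility Results}

Dimension-dependent errors are known for particular rules, including the geometric median \cite{lrv} and Krum \cite{hidden}. Attacks on further defenses appear in \cite{lie,dnc,hidra}, and attacks on specific similarity measures in \cite{trustsim}. Recent work bounds the robustness coefficient of Multi-Krum \cite{multikrum} and computes that of majority vote \cite{mv}, both relative to the total variance. Karimireddy et al.\ \cite{cclip} prove an error floor for permutation-invariant methods, which already occurs in one dimension. We know of no earlier lower bound that grows with the dimension and holds for every choice of symmetric statistic or similarity.

\subsection{Existing Defense Strategies}

We measure error against $\lambda_H$, as in \cite{trilemma,caf}. Spectral filters achieve squared error $O(\beta\lambda_H)$ for a Byzantine fraction $\beta$ bounded away from $1/2$ \cite{quasi,caf}. Our upper bound does not improve on them. Its role is to show that the lower bound is tight. Its weight update and invariant come from the filtering literature \cite{dkk,quasi,caf}, and scores based on matrix functions or powers of the covariance appear in \cite{que,stream}. The idea that too much similarity is suspicious is used by FoolsGold \cite{foolsgold} and ProDiGy \cite{prodigy}.

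Our model of a rule adapts Weisfeiler--Leman refinement \cite{cfi}, which is widely used to measure the power of graph neural networks \cite{gin,ppgn}. We borrow from that field the principle that locally identical graphs receive identical labels. The graphs in our attack are classical coset graphs of BCH codes \cite{ms}. The new step is to use them to hide a large bias at the smallest possible size, which gives the exact exponent at every order.

\section{Rethinking of Similarity-based Defenses}
\label{sec:attack}

The server receives $g^{(1)},\dots,g^{(n)}\in\mathbb{R}^d$. An unknown set $H$ of $h=n-m$ clients is honest, where $1\le m<n/2$ and $\beta=m/n$. We write $\mu_H$ and $\Sigma_H$ for the mean and covariance of the uniform distribution on the honest gradients, and $\lambda_H=\lambda_{\max}(\Sigma_H)$. Throughout, $p=2^k$.

Let $V$ consist of the $n$ clients and the $d$ coordinates, which we call \emph{objects}. For a client $i$ and a coordinate $j$, put $X(i,j)=X(j,i)=g^{(i)}_j$. For all other pairs, $X$ is a blank symbol. Double braces denote multisets.

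\begin{definition}\label{def:order}
\textbf{(Rule of Order $k$)} Each object $u$ has a label $\ell(u)$, which initially says only whether $u$ is a client or a coordinate. A \emph{round of order $k$} computes, for all $u,v\in V$ and $l=1,\dots,k$,
\begin{align*}
K_0(u,v)&=\big(\ell(u),\ell(v),\mathbf{1}[u=v],X(u,v)\big),\\
M_l(u,v)&=\ms{(K_{l-1}(u,z),K_{l-1}(z,v)):z\in V},\\
K_l(u,v)&=\big(K_{l-1}(u,v),\Phi_l(M_l(u,v))\big).
\end{align*}
It then replaces each $\ell(u)$ by $\Psi(\ms{K_k(u,z):z\in V})$. A \emph{rule of order $k$} runs any number of rounds and outputs $(\phi(\ell(j)))_{j\in[d]}$, or a limit of such vectors. Labels may hold arbitrary data. The functions $\Phi_l,\Psi,\phi$ are arbitrary. They may change between rounds and depend on $n,m,d$ and a common random seed.
\end{definition}

At order $0$, a client's label can hold any symmetric statistic of its gradient, such as its norm or its sign counts. A coordinate's label can hold any weighted mean or quantile of that coordinate. Each label can also depend on the multiset of all other labels, which allows thresholds and clustering of features. At order $1$, $K_1(i,i')$ can hold any function of $\ms{(g^{(i)}_j,g^{(i')}_j):j\in[d]}$. This includes Euclidean and Manhattan distance, cosine, sign agreement and rank correlation. Order $2$ can compare two clients by their similarities to all third clients. Table~\ref{tab:orders} gives examples.

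\begin{table}[t]
\centering
\caption{Examples of each order, with ties shared equally. The last column is the optimal ratio in the class for fixed $\beta$.}
\label{tab:orders}
\footnotesize
\begin{tabular}{|c|p{5.1cm}|c|}
\hline
Order & Examples & Optimum\\
\hline
0 & Median, trimmed mean, Weiszfeld iteration, centered clipping, majority vote, SignGuard on all coordinates & $\Theta(r)$\\
\hline
1 & Multi-Krum; SignGuard-Sim and SignGuard-Dist on all coordinates & $\Theta(r^{1/2})$\\
\hline
2 & Nearest-neighbor mixing \cite{nnm} followed by a rule of order $0$ & $\Theta(r^{1/4})$\\
\hline
3 & Nearest-neighbor mixing followed by Multi-Krum & $\Theta(r^{1/8})$\\
\hline
\end{tabular}
\end{table}

The model excludes rules that give individual clients or coordinates their own random or index-based labels. Examples are bucketing, power iteration from a random vector, and learned metrics tied to particular coordinates. It also excludes trusted data and a built-in eigendecomposition. Some exclusion is unavoidable, since spectral filters are dimension-free.

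\begin{definition}
\textbf{(Robustness Ratio)} The ratio of a rule with output $\hat g$ is the smallest $R$ such that $\E\|\hat g-\mu_H\|^2\le R\lambda_H$ for every input and every $H$ of size $n-m$. Let $R_k$ be the infimum of the ratio over rules of order $k$.
\end{definition}

\noindent\textbf{Look-alike Attack.} The attack uses bipartite graphs with \emph{client vertices} on one side and \emph{coordinate vertices} on the other. The \emph{row} of a client vertex is the indicator vector of its neighbors. We call a bipartite graph \emph{$p$-homogeneous} if:
\begin{enumerate}[label=(\roman*),leftmargin=4ex]
\item for each $a\le p$, the number of vertices at distance $a$ from $u$ does not depend on $u$;
\item for all $a,b\le p/2$, the number of vertices at distance $a$ from $u$ and $b$ from $v$ depends only on $\dist(u,v)$.
\end{enumerate}
To \emph{arrange} such a graph, assign each client vertex to exactly $c$ clients, for some common $c\ge1$, and each coordinate vertex to one coordinate. These objects are \emph{active} and all others are \emph{idle}. This gives four \emph{types} of object. An input \emph{conforms} to the arrangement if $g^{(i)}_j$ depends only on the types of $i$ and $j$ and on whether they are assigned to adjacent vertices.

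\begin{lemma}\label{lem:sym}
Suppose the input conforms to an arrangement of a $p$-homogeneous graph. If labels depend only on type before a round of order $k$, they depend only on type after it.
\end{lemma}
\begin{proof} See Appendix~\ref{app:sym}. \end{proof}

Such a rule must output one value on all active coordinates. To make this costly, we need two graphs that look alike at this radius, with the larger one a good expander.

\begin{lemma}\label{lem:graphs}
Let $q$ be a power of two and $2\le2^s\le q$. There are $q$-regular bipartite graphs $\Gamma_B$ and $\Gamma_H$, with $q^p$ and $2^sq^p$ vertices per side, whose disjoint union is $p$-homogeneous. Apart from the singular value $q$ of the all-ones vector, every singular value of the biadjacency matrix of $\Gamma_H$ is at most $2p\sqrt q$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:graphs}. \end{proof}

Honest clients hold rows of $\Gamma_H$. Byzantine clients send the rows of $\Gamma_B$, together with whatever rows of $\Gamma_H$ are needed to equalize multiplicities. Expansion makes the honest covariance small. The honest mean vanishes on the coordinates of $\Gamma_B$ and is positive on average on those of $\Gamma_H$, but the rule cannot tell these coordinates apart. For a parameter $N_0$, define
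\begin{equation}\label{eq:Q}
Q_k(N_0)=\frac{\beta}{96p^2}\left(\frac{\beta N_0}{8}\right)^{1/p}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $N_0=\min\{d,m/2\}$, and assume $N_0\ge(8/\beta)^{p+1}$. There are an input and an honest set with $\lambda_H>0$ on which every rule of order $k$, for every seed, satisfies
\[
\|\hat g-\mu_H\|^2\ge Q_k(N_0)\,\lambda_H .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{remark}
SignGuard computes its sign statistics on a random subset of coordinates, which Definition~\ref{def:order} does not allow. Theorem~\ref{thm:lower} covers it nonetheless. Add the all-ones vector to every gradient of the instance. The input still conforms, the bound is unchanged, and all signs are now positive, so the subset is irrelevant. Thus the bound for $k=0$ holds for SignGuard. The bound for $k=1$ holds after adding any feature built from symmetric pairwise similarities of whole gradients.
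\end{remark}

The graph above is disconnected, so one might hope that clustering the similarity graph would help. At order one, single-linkage clustering does not change the exponent.

\begin{proposition}\label{prop:cc}
Allow a rule of order $1$, in every round, to form any undirected graphs on the clients whose edges are defined by $K_1$. Allow it to append to $K_1(i,i')$ whether $i$ and $i'$ are connected in each of them. If $N_0=\min\{d,m/2\}\ge64/\beta$, its ratio is at least $\beta\sqrt{\beta N_0}/512$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:cc}. \end{proof}

\section{The Optimal Filtering Framework}

\subsection{System Overview and Problem Setup}

The server minimizes $F=\frac1h\sum_{i\in H}F_i$, the average honest loss. In iteration $t$ it broadcasts $\mathbf{x}_t$, and every honest client returns an exact or stochastic gradient of $F_i$ at that point.

\vspace{1ex}
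\noindent\textbf{Threat Model.} The $m$ Byzantine clients collude. They know the defense and see the honest gradients before choosing their own messages.

\vspace{1ex}
\noindent\textbf{Defender's Capability.} The server knows $m$. It has no data of its own and no bound on the honest covariance.

\begin{definition}
\textbf{(Training Algorithm of Order $k$)} The server starts from $\mathbf{x}_0=0$ and the initial labels. In each iteration it runs any number of rounds of order $k$ on the received gradients, and reads $\mathbf{x}_{t+1}$ from the coordinate labels as in Definition~\ref{def:order}. All labels carry over to the next iteration.
\end{definition}

This permits server momentum, coordinate-wise adaptive steps and reputation scores. It also permits using the previous aggregate as a reference gradient, as suggested in \cite{signguard}.

\subsection{The Proposed Solution}

For weights $w\in[0,1]^n$ with total $W>0$, let $\mu_w$ and $\Sigma_w$ be the mean and covariance of the distribution that gives $g^{(i)}$ probability $w_i/W$. Algorithm~\ref{alg:filter} removes weight in proportion to a similarity score until $2m$ units are gone.

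\begin{algorithm}[t]
\caption{Similarity Filter of Order $k$}
\label{alg:filter}
\begin{algorithmic}[1]
\State \textbf{Input:} gradients $g^{(1)},\dots,g^{(n)}$, $m$, and $p=2^k$
\State \textbf{Initial:} $w_i=1$ for all $i$
\While{$W>n-2m$ and $\Sigma_w\ne0$}
\State \textbf{Step 1:} Centered similarity
\Statex \hspace{3em}$C_{ii'}=\frac{\sqrt{w_iw_{i'}}}{W}\langle g^{(i)}-\mu_w,\,g^{(i')}-\mu_w\rangle$
\State \textbf{Step 2:} Scoring
\Statex \hspace{3em}$\tau_i=W(C^p)_{ii}/w_i$, or $\tau_i=0$ if $w_i=0$
\State \textbf{Step 3:} Filtering
\Statex \hspace{3em}$\eta=\min\left\{\frac{1}{\max_i\tau_i},\ \frac{W-n+2m}{\sum_iw_i\tau_i}\right\}$
\Statex \hspace{3em}$w_i\leftarrow w_i(1-\eta\tau_i)$ for all $i$
\EndWhile
\State \textbf{Output:} $\hat g=\mu_w$
\end{algorithmic}
\end{algorithm}

At order one, the score of a client with positive weight is
\[
\tau_i=\frac1W\sum_{i'}w_{i'}\big\langle g^{(i)}-\mu_w,\ g^{(i')}-\mu_w\big\rangle^2 .
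\]
Distance and cosine scores reward closeness to other gradients, which is what LIE exploits. This score instead penalizes deviations from the mean that are aligned with one another.

Write $\|A\|_p=(\tr A^p)^{1/p}$ for the Schatten norm of a positive semidefinite matrix.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:filter} has order $k$ and stops after at most $2m+1$ passes of its loop. For every input and every honest set of size $n-m$,
\[
\|\hat g-\mu_H\|^2\le\frac{20\beta}{(1-2\beta)^2}\|\Sigma_H\|_p\le\frac{20\beta\, r^{1/p}}{(1-2\beta)^2}\,\lambda_H .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The matrix $C$ can be recomputed from the raw Gram matrix in $O(n^2)$ operations. At order one the total cost is therefore $O(n^2d+mn^2)$. Higher orders add $O(kmn^3)$.

\begin{corollary}\label{cor:hier}
Let $\beta$ stay in a compact subset of $(0,1/2)$, and let $r=\min\{n,d\}\to\infty$.
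\begin{enumerate}[label=(\alph*),leftmargin=4ex]
\item For every fixed $k$, $R_k=\Theta(r^{2^{-k}})$.
\item If $2^k\le\ln r/(3\ln\ln r)$, then $R_k\to\infty$. If $2^k\ge\log_2r$, then $R_k=O(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $N_0\ge\beta r/2$, so $Q_k(N_0)=\Omega(r^{1/p}/p^2)$. For $p\le\ln r/(3\ln\ln r)$, the quantity $(8/\beta)^{p+1}$ is $r^{o(1)}$, so Theorem~\ref{thm:lower} applies. In that range $r^{1/p}\ge\ln^3r$. The upper bounds follow from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Convergence Analysis}

\begin{assumption}\label{as:main}
$F$ is $L$-smooth and bounded below by $F^*$. Given the past, the honest gradients are independent, have means $\nabla F_i(\mathbf{x}_t)$, and have total variance at most $\sigma^2$ each. In every iteration, $\E\lambda_H\le\lambda$.
\end{assumption}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as:main}, let $\mathbf{x}_{t+1}=\mathbf{x}_t-\hat g_t/L$, where $\hat g_t$ is the output of Algorithm~\ref{alg:filter}. Then
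\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mathbf{x}_t)\|^2\le\frac{2L(F(\mathbf{x}_0)-F^*)}{T}\\
+\frac{2\sigma^2}{n-m}+\frac{40\beta\,r^{1/p}}{(1-2\beta)^2}\,\lambda .
\end{multline*}
\end{theorem}
\begin{proof}
Smoothness gives
\[
2L\big(F(\mathbf{x}_{t+1})-F(\mathbf{x}_t)\big)\le\|\hat g_t-\nabla F(\mathbf{x}_t)\|^2-\|\nabla F(\mathbf{x}_t)\|^2 .
\]
The first term on the right is at most $2\|\hat g_t-\mu_H\|^2+2\|\mu_H-\nabla F(\mathbf{x}_t)\|^2$. Apply Theorem~\ref{thm:upper} and $\E\|\mu_H-\nabla F(\mathbf{x}_t)\|^2\le\sigma^2/h$, then sum over $t$.
\end{proof}

For fixed $k$ and $\beta$, no training algorithm of the same order improves the last term by more than a constant factor.

\begin{theorem}\label{thm:floor}
Fix $\lambda>0$ and consider losses $\frac12\|\mathbf{x}-a\|^2$.
\begin{enumerate}[label=(\alph*),leftmargin=4ex]
\item \textbf{Non-IID data.} Let $N_0=\min\{d,m/2\}\ge(8/\beta)^{p+1}$. There are honest losses with exact gradients and $\lambda_H\le\lambda$, and an attack, such that every training algorithm of order $k$ has $\|\nabla F(\mathbf{x}_t)\|^2\ge Q_k(N_0)\lambda$ for all $t$.
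\item \textbf{IID data.} Let $T\ge1$ and $\varepsilon\in(0,1)$, and suppose
\[
N_0=\min\Big\{d,\ \frac{\beta^2n}{384\ln(nT/\varepsilon)}\Big\}\ge(8/\beta)^{p+1}.
\]
There are a distribution of $a$ with covariance at most $\lambda I$, and an attack, with the following property. If each honest client returns the gradient of one fresh sample per iteration, then with probability at least $1-\varepsilon$, every training algorithm of order $k$ has $\|\nabla F(\mathbf{x}_t)\|^2\ge Q_k(N_0)\lambda$ for all $t\le T$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:floor}. \end{proof}

\begin{remark}
In part (a), the Byzantine clients simply compute gradients on poisoned data, and need no knowledge of the defense beyond its order. In part (b), $N_0=d$ once $n\ge384\beta^{-2}d\ln(nT/\varepsilon)$. The factor $d^{2^{-k}}$ therefore does not go away as more clients join.
\end{remark}

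\section{Conclusion and Future Work}

Among symmetric rules, and at a fixed Byzantine fraction, each level of similarity halves the exponent of the dimension in the optimal error. This answers the question of Xu et al.\ for symmetric metrics: the squared centered inner product is optimal up to a constant, and it still leaves a factor $\min\{n,d\}^{1/4}$ in the error. A dimension-free defense must nest similarities about $\log_2\log r$ times or leave the model, for example by breaking symmetry with random labels.

Three questions remain open. Our bounds do not match in their dependence on $\beta$. Proposition~\ref{prop:cc} treats connected components only at order one. Finally, our lower bounds do not apply to learned metrics that distinguish individual coordinates.

\appendix

We use the following standard fact several times. If $0\le w'\le w$ have totals $0<W'\le W$, then
\begin{align}
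W'\Sigma_{w'}&\preceq W\Sigma_w,\label{eq:sub1}\\
W'(\mu_{w'}-\mu_w)(\mu_{w'}-\mu_w)^\top&\preceq(W-W')\Sigma_w.\label{eq:sub2}
\end{align}
Both are trivial if $W'=W$. Otherwise put $\alpha=1-W'/W$ and $v=\mu_{w'}-\mu_{w-w'}$. The law of total variance gives $\Sigma_w\succeq(1-\alpha)\Sigma_{w'}+\alpha(1-\alpha)vv^\top$, and $\mu_{w'}-\mu_w=\alpha v$. Both inequalities follow.

\subsection{Proof of Lemma \ref{lem:sym}}\label{app:sym}

For active objects $u,v$, let $\dist(u,v)$ be the distance between their vertices. It is $0$ for two clients that share a vertex. If either object is idle, put $\dist(u,v)=\infty$. Let $\dist_R$ equal $\dist$ when this is at most $R$, and $\infty$ otherwise. Define the \emph{pattern}
\[
\pi_R(u,v)=\big(\text{type}(u),\text{type}(v),\mathbf{1}[u=v],\dist_R(u,v)\big).
\]
We show by induction on $l\le k$ that $K_l(u,v)$ is a function of $\pi_{2^l}(u,v)$. For $l=0$ this holds because the input conforms and labels depend only on type.

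For the inductive step, let $R=2^{l-1}\le p/2$. It suffices to show that $\pi_{2R}(u,v)$ determines the multiset
\begin{equation}\label{eq:multiset}
\ms{(\pi_R(u,z),\pi_R(z,v)):z\in V}.
\end{equation}
For each type and each $a,b\in\{0,\dots,R,\infty\}$, count the objects $z$ of that type with $\dist_R(u,z)=a$ and $\dist_R(z,v)=b$.

Suppose first that $a$ and $b$ are finite. The count is zero unless $\dist(u,v)\le2R$. In that case, property (ii) determines the number of vertices from $\dist(u,v)$. Their side is determined by the type of $u$ and the parity of $a$. Each accounts for $c$ objects if it is a client vertex, and for one otherwise.

Next, by property (i), the number of objects of a given type at a finite distance $a\le R$ from $u$ depends only on the type of $u$. The same holds for $v$. Subtracting from these numbers gives the counts in which exactly one of $a,b$ is infinite. Subtracting from the total number of objects of each type gives the count for $a=b=\infty$.

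Finally, the equality bits in \eqref{eq:multiset} are nonzero only for $z=u$ and $z=v$, and those entries are determined by $\pi_{2R}(u,v)$. This completes the induction.

Thus $K_k(u,z)$ is a function of $\pi_p(u,z)$. By property (i), the multiset $\ms{\pi_p(u,z):z\in V}$ depends only on the type of $u$. So does the new label. \qed

\subsection{Proof of Lemma \ref{lem:graphs}}\label{app:graphs}

Fix a surjective $\F_2$-linear map $\varphi:\F_q\to\F_2^s$. For $\xi\in\F_q$, let
\begin{align*}
\gamma_B(\xi)&=(\xi,\xi^3,\dots,\xi^{2p-1})\in U_B=\F_q^p,\\
\gamma_H(\xi)&=(\gamma_B(\xi),\varphi(\xi^{2p+1}))\in U_H=\F_q^p\times\F_2^s .
\end{align*}
For either pair $(U,\gamma)$, take the graph on $\F_2\times U$ that joins $u$ to $u+(1,\gamma(\xi))$ for every $\xi$. It is $q$-regular and bipartite, and the first bit gives the side. These are $\Gamma_B$ and $\Gamma_H$.

\emph{No short relations.} For $S\subseteq\F_q$, put $[S]=\sum_{\xi\in S}(1,\gamma(\xi))$. Then $[S\triangle S']=[S]+[S']$. We claim that
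\begin{equation}\label{eq:bch}
[S]\ne0\quad\text{whenever }1\le|S|\le2p .
\end{equation}
This is the BCH bound. If $[S]=0$, then $|S|$ is even, so $S_0=S\setminus\{0\}$ is nonempty. The sums $\sum_{\xi\in S_0}\xi^l$ vanish for odd $l\le2p-1$. By squaring, they vanish for all $1\le l\le2p$. This contradicts the invertibility of the Vandermonde matrix $(\xi^l)$, indexed by $\xi\in S_0$ and $1\le l\le|S_0|$.

\emph{Homogeneity.} Within either graph, $\dist(u,v)$ is the smallest $|S|$ with $[S]=u+v$. By \eqref{eq:bch}, distinct sets of size at most $p$ have distinct sums. Hence, for $a\le p$, the vertices at distance $a$ from $u$ correspond bijectively to the $\binom qa$ sets of size $a$. This proves (i) for the disjoint union.

For (ii), let $a,b\le p/2$. The count is zero unless $\dist(u,v)\le p$, so assume $v=u+[E]$ with $|E|=\dist(u,v)\le p$. The vertices to be counted correspond to pairs $(S,S')$ of sizes $a$ and $b$ with $[S\triangle S'\triangle E]=0$. This symmetric difference has at most $2p$ elements. By \eqref{eq:bch}, the condition is therefore $S\triangle S'=E$. The number of such pairs depends only on $q,a,b,|E|$, and is the same in both graphs.

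\emph{Singular values.} The biadjacency matrix of $\Gamma_H$ is symmetric and is diagonalized by the characters $\chi$ of $U_H$, with eigenvalues $\sum_\xi\chi(\gamma_H(\xi))$. The trivial character gives $q$. Every linear functional $\F_q\to\F_2$ has the form $y\mapsto\Tr(ay)$, where $\Tr$ is the field trace. Since $\varphi$ is onto, a nontrivial character satisfies
\[
\chi(\gamma_H(\xi))=(-1)^{\Tr f(\xi)},\qquad f(\xi)=\sum_{l=1}^{p+1}a_l\xi^{2l-1},
\]
with some $a_l\ne0$. Weil's bound \cite[Theorem 5.38]{ln} states that $|\sum_{\xi\in\F_q}\psi(f(\xi))|\le(\deg f-1)\sqrt q$ for a nontrivial additive character $\psi$ and a nonconstant polynomial of degree coprime to $q$. Here $\deg f$ is odd and at most $2p+1$, which gives $2p\sqrt q$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Parameters.} Let $2^s$ be the smallest power of two that is at least $4h/m$. Then $2^s+1\le8/\beta$. Let $q$ be the largest power of two with $q^p\le\beta N_0/8$. The hypothesis on $N_0$ gives $q\ge2^s$, and maximality gives
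\begin{equation}\label{eq:q}
q>\tfrac12(\beta N_0/8)^{1/p}.
\end{equation}
Take the graphs of Lemma~\ref{lem:graphs}. Put $N_B=q^p$, $N_H=2^sq^p$ and $N=N_B+N_H$. Then $N\le N_0$ and $N_B/N\ge\beta/8$. Assign the $N$ coordinate vertices to $N$ of the $d$ coordinates, and extend all rows by zeros.

\emph{The input.} Let $c=\lceil h/N_H\rceil$, and list $c$ copies of every row of both graphs. Give the honest clients any $h$ of the $cN_H$ listed rows of $\Gamma_H$. The number of rows left on the list is
\[
cN-h\le h2^{-s}+N\le m/4+m/2 .
\]
Byzantine clients send these rows, and any remaining Byzantine clients send zero. The input conforms to an arrangement of $\Gamma_H\sqcup\Gamma_B$. By Lemma~\ref{lem:sym}, the output $\hat g$ takes a single value on all active coordinates.

\emph{The error.} Let $\mu$ be any average of rows of $\Gamma_H$. It vanishes on the coordinates of $\Gamma_B$, and its entries on the coordinates of $\Gamma_H$ sum to $q$. If a vector $y$ equals $y_0$ on all active coordinates, Jensen's inequality gives
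\begin{align}
\|y-\mu\|^2&\ge N_H\Big(y_0-\frac q{N_H}\Big)^2+N_By_0^2\notag\\
&\ge\frac{N_B}{N}\cdot\frac{q^2}{N_H}\ge\frac{\beta q^2}{8N_H}.\label{eq:err}
\end{align}

\emph{The honest covariance.} Let $A$ be the biadjacency matrix of $\Gamma_H$. The uniform distribution $P$ on its rows has covariance $A^\top A/N_H-\mu_P\mu_P^\top$, where $\mu_P=(q/N_H)\mathbf{1}$. The second term cancels the eigenvalue of the all-ones vector. By Lemma~\ref{lem:graphs}, the covariance of $P$ is therefore at most $(4p^2q/N_H)I$. Since $cN_H\le h+N_H\le3h/2$, inequality \eqref{eq:sub1} gives
\begin{equation}\label{eq:lam}
\lambda_H\le\lambda_0:=6p^2q/N_H .
\end{equation}
The honest rows are not all equal, because $c<h$, so $\lambda_H>0$. By \eqref{eq:q}, the last expression in \eqref{eq:err} equals
\begin{equation}\label{eq:final}
\frac{\beta q}{48p^2}\,\lambda_0\ge Q_k(N_0)\,\lambda_0 .
\end{equation}
Taking $y=\hat g$ and $\mu=\mu_H$ proves the theorem. \qed

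\subsection{Proof of Proposition \ref{prop:cc}}\label{app:cc}

Choose $s$ as in Appendix~\ref{app:lower}. Let $q$ be the largest power of two with $q^2\le\beta N_0/16$, so that $q\ge2$ and $q>\sqrt{\beta N_0}/8$. Let $\Gamma_B$ be the incidence graph of a projective plane of order $q$. It has degree $D=q+1$, has $N_B=q^2+q+1\le2q^2$ vertices per side, and contains no 4-cycle. Its nontrivial singular values equal $\sqrt q$.

A $D$-regular bipartite graph is Ramanujan if its nontrivial singular values are at most $2\sqrt{D-1}$. Marcus, Spielman and Srivastava \cite{mss} proved that every such graph has a 2-lift that is again Ramanujan. Apply this $s$ times to $\Gamma_B$ to obtain $\Gamma_H$. It has $N_H=2^sN_B$ vertices per side and no 4-cycle. Its nontrivial singular values are at most $2\sqrt q<D$, so it is connected. Also $N=N_B+N_H\le N_0$.

Choose edges $ua$ of $\Gamma_H$ and $vb$ of $\Gamma_B$, with $u,v$ client vertices, and replace them by $ub$ and $va$. The resulting graph is $D$-regular. It is connected, because regular bipartite graphs of degree at least two have no bridges. A cycle through one new edge uses both and has length at least eight. So there is no 4-cycle, and the graph is $2$-homogeneous.

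Arrange this graph with $c=\lceil h/(N_H-1)\rceil$, and let the input consist of its rows as in Appendix~\ref{app:lower}. Give the honest clients only rows of $\Gamma_H$ other than that of $u$. These rows are unaffected by the switch. Since $N_B\ge7$ and $N_H\ge28$, we have $cN-h\le2h2^{-s}+N\le m$ and $cN_H\le2h$.

We check that the new bits are functions of $\pi_2(i,i')$. The edge set of a graph defined by $K_1$ is a union of the following classes of pairs:
\begin{itemize}[leftmargin=3ex]
\item two active clients at distance $0$;
\item two active clients at distance $2$;
\item two active clients at distance greater than $2$;
\item an active and an idle client;
\item two idle clients.
\end{itemize}
The second class connects all active clients, because the bipartite graph is connected. So does the third, because only $N_B<N/2$ client vertices lie within distance two of any given one. The fourth, if nonempty, connects all clients. If none of these is present, the components of the active clients are either singletons or the sets sharing a vertex. In every case the idle clients are either isolated or all connected, and they are connected to the active clients exactly when the fourth class is present. Hence connectivity is a function of $\pi_2$, and the proof of Lemma~\ref{lem:sym} applies unchanged.

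Inequality \eqref{eq:err}, with $D$ in place of $q$, gives $\|\hat g-\mu_H\|^2\ge\beta q^2/(8N_H)$. Inequality \eqref{eq:sub1} gives $\lambda_H\le8q/N_H$. The ratio is at least $\beta q/64\ge\beta\sqrt{\beta N_0}/512$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Order and termination.} Store $w_i$ in the client labels and $\mu_w$ in the coordinate labels. Put $Y_{ij}=\sqrt{w_i/W}\,(g^{(i)}-\mu_w)_j$, so that $C=YY^\top$ and $\Sigma_w=Y^\top Y$. Let $Z$ be the symmetric matrix on $V$ with off-diagonal blocks $Y$ and $Y^\top$ and zero diagonal blocks. Its entries are functions of $K_0$. By repeated squaring, $K_l$ can hold $Z^{2^l}$. The label update can then compute
\[
\sum_z(Z^p)_{iz}^2=(Z^{2p})_{ii}=(C^p)_{ii}.
\]
All other operations are sums or maxima over labels, or weighted coordinate means. So the rule has order $k$.

Every pass except possibly the last sets a positive weight to zero. Since $W\ge n-2m$ throughout, this happens at most $2m$ times.

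\emph{The invariant.} For $w_i>0$ we have
\[
\tau_i=(g^{(i)}-\mu_w)^\top\Sigma_w^{p-1}(g^{(i)}-\mu_w),
\]
and hence $\sum_iw_i\tau_i=W\tr\Sigma_w^p$. Let $W_H$ and $W_B$ be the honest and Byzantine weights. Call $w$ \emph{balanced} if $W_H-W_B\ge n-2m$. The initial weights are balanced. Put $\Lambda=\|\Sigma_H\|_p$ and $\theta=2h/(n-2m)$.

Suppose that $w$ is balanced and $\|\Sigma_w\|_p>\theta\Lambda$. Let $w'$ be the restriction of $w$ to $H$. Apply \eqref{eq:sub1} to $w'\le\mathbf{1}_H$ and \eqref{eq:sub2} to $w'\le w$. This gives
\[
\sum_{i\in H}w_i(g^{(i)}-\mu_w)(g^{(i)}-\mu_w)^\top\preceq h\Sigma_H+W_B\Sigma_w .
\]
H\"older's inequality for Schatten norms gives $\tr(\Sigma_H\Sigma_w^{p-1})\le\Lambda\|\Sigma_w\|_p^{p-1}$. Therefore
\begin{align*}
\sum_{i\in H}w_i\tau_i&\le\Big(\frac{h\Lambda}{\|\Sigma_w\|_p}+W_B\Big)\tr\Sigma_w^p\\
&\le\Big(\frac{n-2m}{2}+W_B\Big)\tr\Sigma_w^p\le\frac W2\tr\Sigma_w^p .
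\end{align*}
At most half of the removed weight is honest, so the next weights are balanced too.

It follows that some iterate $w^\circ$ is balanced and has $\|\Sigma_{w^\circ}\|_p\le\theta\Lambda$. Otherwise every iterate, including the last, would be balanced and violate this bound. But the last iterate has either $\Sigma_w=0$ or $W=n-2m$. In the second case, balance forces $W_B=0$, and \eqref{eq:sub1} gives $\|\Sigma_w\|_p\le\theta\Lambda/2$. Both cases are contradictions.

\emph{The error.} Let $w^*\le w^\circ$ be the final weights, and let $w'$ be the restriction of $w^\circ$ to $H$. Both $w^*$ and $w'$ have total at least $n-2m$. With $\nu=m/(n-2m)$, three applications of \eqref{eq:sub2} give
\begin{align*}
\|\mu_{w^*}-\mu_{w^\circ}\|^2&\le2\nu\theta\Lambda,\\
\|\mu_{w^\circ}-\mu_{w'}\|^2&\le\nu\theta\Lambda,\\
\|\mu_{w'}-\mu_H\|^2&\le\nu\Lambda\le\nu\theta\Lambda/2 .
\end{align*}
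Since $(\sqrt2+1+1/\sqrt2)^2<10$, we obtain
\[
\|\hat g-\mu_H\|^2\le10\nu\theta\Lambda=\frac{20\beta(1-\beta)}{(1-2\beta)^2}\,\Lambda .
\]
Finally, $\Sigma_H$ has rank at most $r$, so $\Lambda\le r^{1/p}\lambda_H$. \qed

\subsection{Proof of Theorem \ref{thm:floor}}\label{app:floor}

In both parts $N_0\le\min\{d,m/2\}$. Choose $s$, $q$ and the graphs from $N_0$ as in Appendix~\ref{app:lower}. Rescaling all rows by a constant preserves conformity, so we may assume $\lambda=\lambda_0$.

\emph{Part (a).} Let $a_i$ be the vector of client $i$ in Appendix~\ref{app:lower}, and let every client send $\mathbf{x}_t-a_i$. The honest covariance satisfies \eqref{eq:lam} at every point.

Suppose that labels and the entries of $\mathbf{x}_t$ depend only on type, as they do initially. Then the input conforms. By Lemma~\ref{lem:sym}, the new labels and the entries of $\mathbf{x}_{t+1}$ depend only on type. Thus every $\mathbf{x}_t$ is constant on the active coordinates. The gradient $\nabla F(\mathbf{x}_t)$ is $\mathbf{x}_t$ minus an average of rows of $\Gamma_H$, so \eqref{eq:err} and \eqref{eq:final} give the claim.

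\emph{Part (b).} Let $a$ have the distribution $P$ of Appendix~\ref{app:lower}, whose covariance is at most $\lambda_0I$. Put $\zeta=\beta/8$ and $c=\lceil(1+\zeta)h/N_H\rceil$. By the Chernoff bound, a given row is drawn more than $c$ times in a given iteration with probability at most
\[
\exp\Big(-\frac{\zeta^2h}{3N_H}\Big)\le\exp\Big(-\frac{\beta^2n}{384N_0}\Big)\le\frac{\varepsilon}{nT}.
\]
With probability at least $1-\varepsilon$, this never happens in $T$ iterations. On that event, the attacker raises the multiplicity of every row of both graphs to exactly $c$, by sending $\mathbf{x}_t-a$ for each missing copy $a$. This takes
\[
cN-h\le\zeta h+(1+\zeta)h2^{-s}+N\le\frac m8+\frac{17m}{64}+\frac m2<m
\]
clients. The same Byzantine clients are used in every iteration, and the others always send $\mathbf{x}_t$.

The assignment of vertices to clients changes over time, but no object changes its type. The induction of part (a) therefore applies, and \eqref{eq:err} with $\mu=\mu_P$, together with \eqref{eq:final}, completes the proof. \qed

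\end{document}
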